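\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\unit}{\operatorname{unit}}

\title{Demixing Structured Superpositions\\ with Head Approximations Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of two structured sparse vectors from a few nonlinear observations of their superposition. Soltani and Hegde showed that hard thresholding converges linearly for this problem if one can project exactly onto the sparsity model and the loss has restricted condition number close to one. We remove both requirements. Our algorithm applies to every family of supports, and accesses it only through a \emph{head} oracle, which finds a support capturing a fraction $\alpha$ of the largest possible norm. It does not need the \emph{tail} oracle of earlier approximation-tolerant methods, which can be NP-hard to implement. For a model $\cM$ with supports of size $\cO(s)$, it converges linearly from $\cO(\alpha^{-2}(s+\log|\cM|))$ samples, independently of the target accuracy and of the condition number of the link function. The sample size and the statistical error are optimal for this form of access, including their dependence on $\alpha$. In particular, the $\cO(s)$ sample complexity known for long disjoint blocks holds, in polynomial time, for blocks that overlap arbitrarily.
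\end{abstract}

\section{Introduction}

Demixing is the task of splitting a vector $\beta=\Phi\theta_1+\Psi\theta_2\in\R^p$ into its constituents. Here $\Phi$ and $\Psi$ are known orthonormal bases, and the supports of $\theta_1$ and $\theta_2$ come from known families of sets, called \emph{structured sparsity models}~\cite{BCDH}. We are given $n\ll p$ observations
\begin{equation}\label{model}
y=g(X\beta)+e,
\end{equation}
where $X\in\R^{n\times p}$ is the design matrix, $g$ is a known monotone link function applied entrywise, and $e$ is noise.

Soltani and Hegde~\cite{SH} (see also~\cite{SHfast,SHper}) analyzed a projected gradient method for this problem, \textsc{Struct-DHT}. Their main theorem gives linear convergence, and they deduce that $\cO(s)$ samples suffice when the $s$ nonzeros of each component form sufficiently long disjoint blocks. The theorem has three restrictions: (i) the restricted condition number of the loss must be at most $2/\sqrt3$, which forces $g$ to be nearly linear; (ii) the derivative of $g$ must stay away from zero, which excludes sigmoids; and (iii) each iteration needs an exact projection onto the model.

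The third restriction is the hardest to lift, since exact projection is NP-hard for many models. The standard remedy, due to Hegde, Indyk and Schmidt~\cite{HIS}, uses two approximate projections. A \emph{head} oracle finds a support that captures a constant fraction of the largest possible norm. A \emph{tail} oracle finds one that leaves out at most a constant multiple of the smallest possible residual. Head oracles often come from a greedy rule, but a tail oracle must be exact on vectors in the model and may be intractable. For overlapping blocks, it would solve set cover (Section~\ref{examples}).

In this paper, we show that a head oracle is enough, for every support model. We also lift restrictions (i) and (ii): the condition number of the link does not enter the sample complexity, and the link may saturate. The main idea is to let the iterates have supports that are only \emph{fractionally} covered by a few sets of the model. A good support of this kind can be found with $\cO(\log p)$ calls to a constant-factor head oracle, and using it costs only a constant factor in samples.

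Several earlier works are close to ours. Cohen, Hegde, Jegelka and Schmidt~\cite{CHJS} extend approximate projections to least squares with any condition number, using both oracles. Methods that use head approximations alone pay a price. The error bound of Kyrillidis and Cevher~\cite{KC} has a term proportional to the norm of the signal, even without noise. For overlapping blocks, Jain, Rao and Dhillon~\cite{JRD} reach relative accuracy $\xi$ by multiplying the number of blocks, and hence the number of samples, by about $\kappa_F^2\log(1/\xi)$, where $\kappa_F$ is the restricted condition number of the loss. The tail oracle of~\cite{BKS} instead loses a factor proportional to the largest number of blocks sharing a coordinate. Our sample bound does not depend on the accuracy, the overlap, or the conditioning of the link. To our knowledge, exact recovery at the optimal sample size from a head oracle alone is new even for one component and a linear link.

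When exact projections are available, more is known. For plain sparsity, thresholding tolerates any $\kappa_F$ if the sparsity is inflated by $\kappa_F^2$~\cite{JTK} or by $\kappa_F$~\cite{AS}. For disjoint blocks, convex estimators do not need $\kappa_F$ to be close to one~\cite{NRWY}. The recent analyses of nonlinear observations in~\cite{ABC,CM} also use exact projections. We therefore regard the removal of (iii), with (i) and (ii) removed at the same time, as our main contribution.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the Euclidean norm, and $z_S$ for the vector that equals $z$ on $S$ and vanishes elsewhere. Put $\unit(z)=z/\|z\|$, with $\unit(0)=0$. Logarithms are natural. Let $\Gamma=[\Phi\ \Psi]$ and $\theta=[\theta_1;\theta_2]\in\R^{2p}$, so that $\beta=\Gamma\theta$. The rows of $X$ are $x_i^T$, and $X_I$ consists of the rows indexed by $I$.

Let $\cM_1,\cM_2$ be arbitrary families of subsets of $[p]$ of size at most $s$, each covering $[p]$. The joint model and its complexity are
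\[
\cM=\{S_1\cup(p+S_2):S_1\in\cM_1,\ S_2\in\cM_2\},\qquad d=s+\log|\cM|.
\]
We assume that $\theta$ is supported in some $S^\star\in\cM$. A vector has \emph{order $K$} if it is supported in a union of $K$ sets of $\cM$. The analysis uses the following two norms, which are dual to each other:
\[
\|z\|_*=\max_{S\in\cM}\|z_S\|,\qquad
\|h\|_\cA=\min\Big\{\sum_{S\in\cM}\|h^S\|:\ h=\sum_{S\in\cM}h^S,\ \operatorname{supp}(h^S)\subseteq S\Big\}.
\]
The algorithm does not compute either of them.

\begin{definition}[\cite{HIS}]
For $0<\alpha\le1$, an \emph{$\alpha$-head oracle} is a map $\cH:\R^{2p}\to\cM$ such that $\|z_{\cH(z)}\|\ge\alpha\|z\|_*$ for all $z$.
\end{definition}

The case $\alpha=1$ is exact projection. Applying $\alpha$-head oracles for $\cM_1$ and $\cM_2$ to the two halves of $z$ gives one for $\cM$. The next two definitions adapt the incoherence and restricted convexity conditions of~\cite{SH} to general models.

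\begin{definition}
The bases are \emph{$\varepsilon$-incoherent at order $K$} if $|\langle\Phi u,\Psi v\rangle|\le\varepsilon\|u\|\|v\|$ whenever $[u;v]$ has order $K$.
\end{definition}

\begin{definition}
Let $0<\mu\le M$ and $0\le\gamma<1$. The design is \emph{$(K,\mu,M,\gamma)$-regular} if
\[
\mu\|h\|^2\le\tfrac1n\|X_I\Gamma h\|^2\le M\|h\|^2
\]
for all $h$ of order $K$ and all $I\subseteq[n]$ with $|I|\ge(1-\gamma)n$.
\end{definition}

Regularity does not involve $g$. For $\gamma=0$ it is the usual condition on restricted eigenvalues, and $\gamma>0$ is needed only for saturating links. By the triangle inequality, it implies
\begin{equation}\label{upper}
\tfrac1n\|X\Gamma h\|^2\le M\|h\|_\cA^2\qquad\text{for all }h\in\R^{2p}.
\end{equation}

Throughout, $g$ is nondecreasing and $L$-Lipschitz. (For a decreasing link, negate $g$ and $y$.) We say that $g$ has \emph{slope at least $\ell>0$} on an interval if $g(u)-g(v)\ge\ell(u-v)$ for all $u\ge v$ in that interval. The condition number of the link is $\kappa=L/\ell$.

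\section{Algorithm and main theory}

We use the loss function of~\cite{SH}. With $\Theta(u)=\int_0^ug$, it is the convex function
\[
F(t)=\frac1n\sum_{i=1}^n\big(\Theta(x_i^T\Gamma t)-y_i\,x_i^T\Gamma t\big),
\qquad \nabla F(t)=\frac1n\Gamma^TX^T\big(g(X\Gamma t)-y\big).
\]
Our method, \textsc{Head-DHT}, is Algorithm~\ref{alg}. When $\alpha=1$, we also consider its \emph{exact version}, in which the call to \textsc{Prune} is replaced by $T\gets\cH(w^N)$.

\begin{algorithm}[t]
\caption{Demixing with head thresholding (\textsc{Head-DHT})}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} $\Phi,\Psi,X,g,y$, an $\alpha$-head oracle $\cH$, a radius $R$, an integer $N$.
\State \textbf{Outputs:} Estimates $t^k=[\theta_1^k;\theta_2^k]$.
\State \textbf{Initialization:} $t^0\gets0$, $T_0\gets\emptyset$
\For{$k=0,1,2,\dots$}
 \State $r_k\gets(3/4)^kR$, \ $w^0\gets t^k$
 \For{$j=0,\dots,N-1$}
  \State $G\gets\nabla F(w^j)$, \ $z\gets G-G_{T_k}$, \ $S\gets\cH(z)$
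  \State $v^j\gets t^k-r_k\unit(G_{T_k})-(r_k/\alpha)\unit(z_S)$ \Comment{Thresholded gradient step}
  \State $w^{j+1}\gets w^j+\frac{2}{j+2}(v^j-w^j)$ \Comment{Averaging}
 \EndFor
 \State $T\gets\textsc{Prune}(w^N,r_k/5)$
 \State $(t^{k+1},T_{k+1})\gets(w^N_T,T)$ if $\|w^N_T-t^k\|\le2r_k$, and $(t^k,T_k)$ otherwise
\EndFor
\Statex
\Procedure{Prune}{$w,\rho$}
 \State $\zeta\gets\alpha^2/4$, \ $J\gets\lceil\zeta^{-1}\log(36p)\rceil$
 \State $a_i\gets\min\{w_i^2,9\rho^2\}$ and $q^0_i\gets a_i$ for all $i\in[2p]$
 \For{$j=1,\dots,2J$}
  \State $S_j\gets\cH\big(\sqrt{q^{j-1}}\big)$ \Comment{Entrywise square root}
  \State $q^j_i\gets\min\big\{a_i,\ (1+\zeta)\,2^{-\mathbf 1[i\in S_j]}\,q^{j-1}_i\big\}$ for all $i$
 \EndFor
 \State \Return the set of indices that lie in at least $\zeta J/2$ of $S_1,\dots,S_{2J}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Each stage has two phases. The first reduces the loss near the current estimate by averaging thresholded gradient steps, which enlarges the support. The second shrinks the support again by a vote among repeated oracle calls. A coordinate loses weight when it is selected and slowly regains weight otherwise, so the oracle must keep returning to every important coordinate. The cap $a_i$ prevents the coordinates outside the true support from attracting too much weight.

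The first phase is the Frank--Wolfe method~\cite{Jaggi}, with the step stretched to compensate for an inexact oracle as in~\cite{ZS}. Two-phase schemes and shrinking radii appear in~\cite{CHJS,KLLST}. Capped multiplicative weights come from boosting~\cite{DW}. Fractional covers were built from approximation algorithms in~\cite{CV}, and were related to structured norms in~\cite{OB}. What is new here is their use in place of a tail oracle.

Our main theorem is deterministic. It holds simultaneously for all signals, links and noise vectors that meet its hypotheses. We set $C_0=10^6$ and make no attempt to optimize constants.

\begin{theorem}\label{main}
Let $y$ obey~\eqref{model} with $\|\theta\|\le R$, and put $\nu=\|\frac1n\Gamma^TX^Te\|_*$. Suppose that the design is $(K,\mu,M,\gamma)$-regular, and that $g$ has slope at least $\ell$ on $[-\Lambda,\Lambda]$, where $\Lambda=21R\alpha^{-1}\sqrt{M/\gamma}$ (on all of $\R$ if $\gamma=0$). Assume one of the following:
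\begin{itemize}
\item[(a)] $\cH$ is any $\alpha$-head oracle and $K\ge C_0M/(\alpha^2\mu)$;
\item[(b)] $\alpha=1$, the exact version is used, $K=3$, and $M/\mu\le9/7$.
\end{itemize}
If $N\ge C_0\kappa M/(\alpha^2\mu)$, then for every $k\ge0$,
\begin{equation}\label{rate}
\|t^k-\theta\|\le\Big(\frac34\Big)^kR+\frac{9C_0\,\nu}{\alpha\ell\mu}.
\end{equation}
\end{theorem}

The proof rests on the following property of the pruning step. Call a set $T$ \emph{light} if $\|h\|_\cA\le(4/\alpha)\|h\|$ for all $h$ supported in $T$. The empty set and all sets of $\cM$ are light.

\begin{lemma}\label{prune}
For every $w$ and $\rho>0$, the set $T=\textsc{Prune}(w,\rho)$ is light. If $\|w-w_S\|\le\rho$ for some $S\in\cM$, then $\|w-w_T\|\le\sqrt6\,\rho$.
\end{lemma}

\begin{proof}
Each index of $T$ lies in at least $\zeta J/2$ of the sets $S_j$. Hence, for every $z$,
\[
\|z_T\|^2\le\frac{2}{\zeta J}\sum_{j=1}^{2J}\|z_{S_j}\|^2\le\frac{16}{\alpha^2}\|z\|_*^2 .
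\]
If $h$ is supported in $T$, this gives $\langle h,z\rangle\le(4/\alpha)\|h\|\|z\|_*$ for all $z$. By duality, $T$ is light.

For the second claim, we first bound the total weight $Q_j=\sum_iq_i^j$. Since $q_i^j\le a_i\le w_i^2$, the weight outside $S$ never exceeds $\rho^2$. The head property therefore gives
\[
\sum_{i\in S_j}q_i^{j-1}\ge\alpha^2\sum_{i\in S}q_i^{j-1}\ge4\zeta\,(Q_{j-1}-\rho^2).
\]
The update halves the weights in $S_j$, and $\zeta\le1/4$, so
\[
Q_j\le(1+\zeta)\big(Q_{j-1}-2\zeta(Q_{j-1}-\rho^2)\big)\le(1-\zeta)Q_{j-1}+\tfrac52\zeta\rho^2 .
\]
As $Q_0\le18p\rho^2$, we obtain $Q_j\le18p\rho^2e^{-\zeta j}+\frac52\rho^2\le3\rho^2$ for all $j\ge J$.

Next, fix $i\notin T$ with $a_i>0$. Let $c<\zeta J/2$ be the number of rounds $j$ with $i\in S_j$, and let $f$ be the number of rounds with $q_i^j<a_i$. In each of these $f$ rounds, the weight of $i$ is multiplied by exactly $(1+\zeta)2^{-\mathbf 1[i\in S_j]}$. In every other round it does not decrease. Using $1+\zeta\ge2^\zeta$, we get
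\[
a_i\ge q_i^{2J}\ge a_i(1+\zeta)^f2^{-c}\ge a_i2^{\zeta f-c},
\]
so $f\le c/\zeta<J/2$. Thus $q_i^j=a_i$ in at least half of the rounds $J+1,\dots,2J$. Summing over $i\notin T$,
\[
\sum_{i\notin T}a_i\le\frac2J\sum_{j=J+1}^{2J}Q_j\le6\rho^2 .
\]
In particular, no $i\notin T$ has $a_i=9\rho^2$. Hence $a_i=w_i^2$ for all $i\notin T$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In both cases, every $T_k$ is light and contains the support of $t^k$. Let $r_*=C_0\nu/(\alpha\ell\mu)$. Consider a stage $k$, write $t=t^k$ and $r=r_k$, and suppose that
\begin{equation}\label{invariant}
\|t-\theta\|\le r\qquad\text{and}\qquad r\ge r_*.
\end{equation}
Steps 1--4 show that the candidate $w^N_T$ then satisfies $\|w^N_T-\theta\|\le3r/4$.

\medskip\noindent\emph{Step 1: the inner loop nearly reaches the loss of $\theta$.}
We have $\theta-t=(\theta-t)_{T_k}+\theta_{S^\star\setminus T_k}$, and both terms have norm at most $r$. With $G,z,S$ as in inner iteration $j$, the head property gives
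\begin{equation}\label{lmo}
\langle G,\theta-t\rangle\ge-r\|G_{T_k}\|-r\|z_{S^\star}\|\ge-r\|G_{T_k}\|-\frac r\alpha\|z_S\|=\langle G,v^j-t\rangle .
\end{equation}
Since $T_k$ is light, $\|\theta-t\|_\cA$ and $\|v^j-t\|_\cA$ are at most $5r/\alpha$. By convexity, so is $\|w^j-t\|_\cA$. With $D=10r/\alpha$ and $h=w^N-\theta$, it follows that
\[
\|v^j-w^j\|_\cA\le D,\qquad \|h\|_\cA\le D .
\]
Let $\Delta_j=F(w^j)-F(\theta)$ and $\eta_j=2/(j+2)$. By~\eqref{lmo} and the convexity of $F$, we have $\langle G,v^j-w^j\rangle\le\langle G,\theta-w^j\rangle\le-\Delta_j$. The Lipschitz bound on $g$ and~\eqref{upper} then give
\[
\Delta_{j+1}\le(1-\eta_j)\Delta_j+\tfrac12\eta_j^2LMD^2 .
\]
Since $\eta_0=1$ and $(j+1)/(j+2)^2\le1/(j+3)$, induction yields $\Delta_j\le2LMD^2/(j+2)$ for all $j\ge1$.

\medskip\noindent\emph{Step 2: the prediction error is small on most samples.}
Let $I$ be the set of $i$ for which both $|x_i^T\beta|$ and $|x_i^T\Gamma h|$ are at most $\Lambda/2$. If $\gamma=0$, take $I=[n]$. By~\eqref{upper}, Markov's inequality and $r\le R$,
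\[
n-|I|\le\frac{4nM(R^2+D^2)}{\Lambda^2}\le\frac{404\,nMR^2}{\alpha^2\Lambda^2}\le\gamma n .
\]
So the regularity bounds apply to $B=X_I\Gamma/\sqrt n$. We have
\[
\Delta_N=\langle\nabla F(\theta),h\rangle+\frac1n\sum_{i=1}^n\int_0^{x_i^T\Gamma h}\big(g(x_i^T\beta+u)-g(x_i^T\beta)\big)\,du .
\]
Every integral is nonnegative, and for $i\in I$ it is at least $\frac\ell2(x_i^T\Gamma h)^2$. Also, $\|\nabla F(\theta)\|_*=\nu$. Hence $\Delta_N\ge-\nu D+\frac\ell2\|Bh\|^2$. Combining this with Step 1, the bound on $N$ and $r\ge r_*$,
\begin{equation}\label{pred}
\|Bh\|^2\le\frac{400\kappa Mr^2}{\alpha^2N}+\frac{20\nu r}{\alpha\ell}\le\frac{420}{C_0}\,\mu r^2\le\frac{\mu r^2}{1600}.
\end{equation}

\medskip\noindent\emph{Step 3: case (a).}
The order of $h$ may be far larger than $K$. We reduce it by Maurey's sampling argument, as in~\cite{Oliveira}. By the definition of $\|\cdot\|_\cA$, there is a random vector $Z$ of order $1$ with $\E Z=h$ and $\|Z\|\le D$. Let $\bar Z$ be the average of $K$ independent copies of $Z$, with $B$ held fixed. Then $\bar Z$ has order $K$, so
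\[
\mu\|h\|^2\le\mu\,\E\|\bar Z\|^2\le\E\|B\bar Z\|^2\le\|Bh\|^2+\frac{\E\|BZ\|^2}{K}\le\|Bh\|^2+\frac{MD^2}{K}.
\]
By~\eqref{pred} and the bound on $K$, we get $\|h\|^2\le r^2/1600+100r^2/C_0\le(r/5)^2$. In particular $\|w^N-w^N_{S^\star}\|\le r/5$, and Lemma~\ref{prune} gives
\[
\|w^N_T-\theta\|\le\|w^N_T-w^N\|+\|h\|\le(\sqrt6+1)\,r/5\le3r/4 .
\]

\medskip\noindent\emph{Step 4: case (b).}
Put $\bar\mu=(M+\mu)/2$. If $u$ and $u'$ are supported in a common union of three sets of $\cM$, then regularity gives
\[
\big|\langle u,u'\rangle-\langle Bu,Bu'\rangle/\bar\mu\big|\le\frac{M-\mu}{M+\mu}\|u\|\|u'\|\le\tfrac18\|u\|\|u'\| .
\]
In the exact version, $T_k$ is empty or belongs to $\cM$. So $w^N-t$ is a convex combination of vectors of order $2$ and norm at most $\sqrt2\,r$, while $\theta-t$ has order $2$ and norm at most $r$. Take $u$ to be a unit vector of order $1$, and apply the last display with $u'$ equal to each of these vectors. Using~\eqref{pred} and $\bar\mu\ge\sqrt{M\mu}$, we obtain
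\[
\|h\|_*\le\frac{\sqrt M\,\|Bh\|}{\bar\mu}+\frac{1+\sqrt2}{8}\,r\le\frac r{40}+\frac{1+\sqrt2}{8}\,r\le\frac r3 .
\]
Because $T$ maximizes $\|w^N_T\|$ over $\cM$, we have $\|w^N_{S^\star\setminus T}\|\le\|w^N_{T\setminus S^\star}\|=\|h_{T\setminus S^\star}\|\le\|h\|_*$. Hence $\|\theta_{S^\star\setminus T}\|\le2\|h\|_*$, and
\[
\|w^N_T-\theta\|^2=\|h_T\|^2+\|\theta_{S^\star\setminus T}\|^2\le5\|h\|_*^2\le(3r/4)^2 .
\]

\medskip\noindent\emph{Step 5: iteration.}
Under~\eqref{invariant}, the candidate is within $7r/4$ of $t$, so it is accepted and $\|t^{k+1}-\theta\|\le r_{k+1}$. Let $k_0$ be the first index with $r_{k_0}<r_*$, or $k_0=\infty$ if there is none. Since $\|t^0-\theta\|\le R$, induction gives $\|t^k-\theta\|\le r_k$ for all $k\le k_0$. For $k>k_0$, the acceptance rule alone gives
\[
\|t^k-\theta\|\le r_{k_0}+\sum_{j\ge k_0}2r_j=9r_{k_0}\le9r_* .
\]
In both cases~\eqref{rate} holds.
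\end{proof}

Without noise, accuracy $\xi R$ is reached after $\cO(\log(1/\xi))$ stages. Each stage takes $N$ gradient evaluations and $N+\cO(\alpha^{-2}\log p)$ oracle calls. The noise level need not be known. In case (a), the estimate need not itself belong to the model, but it has at most $32s/\alpha^2$ nonzero entries.

When $\gamma=0$, no prior bound on $\|\theta\|$ is needed either: one can take $R=2\|\nabla F(0)\|/(\ell\mu)$. Indeed,
\[
\ell\mu\|\theta\|^2\le\langle\nabla F(\theta)-\nabla F(0),\theta\rangle\le(\nu+\ell\mu R/2)\|\theta\|.
\]
So if $\|\theta\|>R$, then $\|\theta\|\le2\nu/(\ell\mu)$, and~\eqref{rate} still holds because $\|t^k\|\le8R$.

Case (b) covers every instance of Theorem~3.1 of~\cite{SH}. That theorem assumes that the restricted eigenvalues of $\nabla^2F(t)$ on block-sparse vectors of order $3$ lie in $[m_{6s},M_{6s}]$ for all $t$, with $M_{6s}/m_{6s}\le2/\sqrt3$. Since $\nabla^2F(0)=g'(0)\Gamma^TX^TX\Gamma/n$, the design is then regular with $\gamma=0$ and $M/\mu\le2/\sqrt3<9/7$. The earlier hypothesis also constrains the link. If $X$ has full row rank, then $X\Gamma t$ can be any constant vector, so it forces $\sup g'/\inf g'\le2/\sqrt3$. Theorem~\ref{main} allows every $\kappa$.

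We next bound the number of samples for random designs.

\begin{theorem}\label{samples}
Let the rows of $X$ be independent and isotropic, with subgaussian norm at most $\sigma$. Let $e$ be independent of $X$, with $\E\exp\langle u,e\rangle\le\exp(\tau^2\|u\|^2/2)$ for all $u$. Suppose that the bases are $\varepsilon$-incoherent at order $K$, where either
\begin{itemize}
\item[(a)] $\varepsilon<1$ is arbitrary and $K=\lceil3C_0/(\alpha^2(1-\varepsilon))\rceil$; or
\item[(b)] $\varepsilon\le1/10$, $K=3$, $\alpha=1$, and the exact version is used.
\end{itemize}
There are $C,c>0$, depending only on $\sigma$, such that the following holds. Let $\|\theta\|\le R$, let $g$ have slope at least $\ell$ on $[-CR/\alpha,CR/\alpha]$, and let $N\ge3C_0\kappa/(\alpha^2(1-\varepsilon))$. If $n\ge CKd$, then with probability at least $1-2e^{-cn}-e^{-d}$, for all $k\ge0$,
\begin{equation}\label{stat}
\|t^k-\theta\|\le\Big(\frac34\Big)^kR+\frac{C\tau}{\alpha\ell(1-\varepsilon)}\sqrt{\frac dn}.
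\end{equation}
\end{theorem}

\begin{proof}
We use the following fact~\cite[Theorem~5.39]{Ver}. If an $m\times m'$ matrix has independent isotropic rows of subgaussian norm at most $\sigma$, then with probability at least $1-2e^{-c_1x^2}$ all its singular values are within $C_1\sqrt{m'}+x$ of $\sqrt m$. Here $c_1,C_1$ depend only on $\sigma$.

Apply this with $x=\sqrt n/1000$ to the restriction of $X_I$ to the subspace $\{\Gamma h:\operatorname{supp}(h)\subseteq U\}$, where $U$ is a union of $K$ sets of $\cM$ and $|I|\ge(1-\gamma)n$. The subspace has dimension at most $2sK$, and there are at most $|\cM|^K\exp(\gamma n(1+\log(1/\gamma)))$ pairs $(U,I)$. Choose $\gamma\in(0,1/1000]$ small enough and $C$ large enough in terms of $\sigma$. A union bound shows that, with probability at least $1-2e^{-cn}$,
\[
0.99\|\Gamma h\|^2\le\tfrac1n\|X_I\Gamma h\|^2\le1.01\|\Gamma h\|^2
\]
for all such $I$ and all $h$ of order $K$. Incoherence gives $|\|\Gamma h\|^2-\|h\|^2|\le\varepsilon\|h\|^2$. So the design is regular with $\mu=0.99(1-\varepsilon)$ and $M=1.01(1+\varepsilon)$. The ratio $M/\mu$ is at most $3/(1-\varepsilon)$, and at most $9/7$ if $\varepsilon\le1/10$. Theorem~\ref{main} therefore applies, with $\Lambda\le CR/\alpha$.

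It remains to bound $\nu$. Condition on such an $X$. For each $S\in\cM$, take a $\frac12$-net of the unit vectors supported in $S$, with at most $5^{2s}$ points. Then $\nu\le2\max_u\langle X\Gamma u,e\rangle/n$, where $u$ ranges over these nets. Each variable $\langle X\Gamma u,e\rangle/n$ is subgaussian with variance proxy $\tau^2M/n$. Hence, with probability at least $1-e^{-d}$,
\[
\nu\le2\tau\sqrt{2M(2s\log5+\log|\cM|+d)/n}\le10\tau\sqrt{d/n}.
\]
Substituting this into~\eqref{rate} proves~\eqref{stat}.
\end{proof}

For fixed $\varepsilon$, the sample complexity is $\cO(d/\alpha^2)$. Our last theorem shows that neither this bound nor the error in~\eqref{stat} can be improved in general, even with unlimited computation and oracle calls.

\begin{theorem}\label{lower}
Let $\alpha^{-2}$ be an integer dividing $s\ge4$, and let $p\ge16^{1/\alpha^2}s$. Let $\Phi,\Psi$ be any orthonormal bases, $g(u)=u$, $X$ a standard Gaussian matrix, and $e\sim\mathcal N(0,\tau^2I)$ independent of $X$. There is a collection of models, with a common value of $d$ and a common $\alpha$-head oracle, with the following property. For every estimator $\widehat\theta$ that accesses the model only through this oracle, there are a model in the collection and a signal $\theta$ in that model such that, with probability at least $1/2$,
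\[
\|\widehat\theta-\theta\|\ge\frac\tau2\Big(\exp\Big(\frac{d}{40\alpha^2n}\Big)-1\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
For each $S\subseteq[p]$ of size $s$, define a model as follows. The family $\cM_2$ consists of all sets of size $\alpha^2s$, and $\cM_1=\cM_2\cup\{S\}$. Selecting the $\alpha^2s$ entries of largest magnitude in each half of a vector is an $\alpha$-head oracle for all these models. It reveals nothing about $S$.

Put $\lambda=\log(p/s)\ge\alpha^{-2}\log16$. Then $\log|\cM_2|\le\alpha^2s(\lambda+1+\log\alpha^{-2})\le2\alpha^2s\lambda$, so
\[
d\le s+\log2+4\alpha^2s\lambda\le5\alpha^2s\lambda .
\]

The rest is the standard Fano argument for sparse regression. By~\cite[Lemma~10.12]{FR}, there is a family $\mathcal P$ of at least $(p/(4s))^{s/2}$ subsets of $[p]$ of size $s$ whose pairwise intersections have size less than $s/2$. Thus $\log|\mathcal P|\ge s\lambda/4\ge\log16$. Draw $S$ uniformly from $\mathcal P$, and set
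\[
\theta_1=\rho\,\mathbf 1_S/\sqrt s,\qquad\theta_2=0,\qquad\rho^2=\tau^2\big(\exp(s\lambda/(8n))-1\big).
\]
Distinct signals are more than $\rho$ apart. Each $y_i$ has variance $\rho^2+\tau^2$, and $X$ is independent of $S$. Hence the mutual information between $S$ and $(X,y)$ is at most
\[
\tfrac n2\log(1+\rho^2/\tau^2)=s\lambda/16\le\tfrac14\log|\mathcal P|.
\]
By Fano's inequality, every rule misidentifies $S$ with probability at least $1-\frac14-\frac{\log2}{\log16}=\frac12$. An estimate within $\rho/2$ of $\theta$ identifies $S$. So for some $S$ the error is at least $\rho/2$ with probability at least $1/2$. Since $s\lambda\ge d/(5\alpha^2)$, the theorem follows.
\end{proof}

The lower bound is at least a constant times $(\tau/\alpha)\sqrt{d/n}$, which matches~\eqref{stat}. It also grows exponentially in $d/(\alpha^2n)$, so a guarantee of the form~\eqref{stat} requires $n=\Omega(d/\alpha^2)$. We do not claim that the dependence on $\varepsilon$, or the number of iterations, is optimal.

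\section{Examples}\label{examples}

Our results are theoretical, and we report no simulations. We close by specializing Theorem~\ref{samples}, with $\varepsilon$ fixed and its incoherence hypothesis in force.

\paragraph{Disjoint blocks.} Suppose each component occupies $s/b$ of the $p/b$ disjoint blocks of length $b$. Exact projection is a sorting step, and $d=\cO(s+\frac sb\log\frac ps)$. So $\cO(s)$ samples suffice once $b=\Omega(\log(p/s))$, as in~\cite{SH}, and the constant is now independent of the link. This includes the sigmoid $g(u)=\tanh(u/2)$, which is used in the experiments of~\cite{SH} but is not covered by the theory there. Its saturation affects only $\ell$, and through $\ell$ the running time and the noise term. The noise term in~\cite{SH} is stated with $s$ in place of $d$. The two have the same order for long blocks, and Theorem~\ref{lower} with $\alpha=1$ shows that $d$ is necessary for $b=1$.

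\paragraph{Overlapping blocks.} Now take any $m$ blocks of size at most $b$, with arbitrary overlaps, and let each component be supported in $s/b$ of them. Head approximation is the weighted maximum coverage problem, for which the greedy rule achieves $\alpha^2=1-\exp(-1)$~\cite{NWF}. Thus \textsc{Head-DHT} converges linearly, in time polynomial in $n,p,m,\kappa$ per stage, from
\[
n=\cO\Big(s+\frac sb\log\frac{mb}{s}\Big)
\]
samples. This is $\cO(s)$ once $b=\Omega(\log(mb/s))$.

This guarantee cannot be obtained from a conventional tail oracle. Suppose such an oracle returns $\cO(s/b)$ blocks. Given the indicator vector of a set that $s/b$ blocks can cover, it must return a cover of that set. It would therefore approximate set cover within a constant factor, which is NP-hard~\cite{DS}. Lemma~\ref{prune} avoids this obstruction because it produces only a fractional cover.

Nor does the guarantee follow from minimizing the latent group norm, the usual convex relaxation for this model~\cite{RRN}. Take one component, $\Phi=I$, noiseless linear observations, and the blocks $\{1,j\}$ for $2\le j\le p$. The norm is then $u\mapsto(u_1^2+(\sum_{j\ge2}|u_j|)^2)^{1/2}$. For any $n<p$, the kernel of a Gaussian matrix almost surely contains a vector $h$ with $h_1<0$. Moving from $(1,0,\dots,0)$ along $h$ decreases the norm. So the relaxation fails to recover this signal, and by continuity also all signals close enough to it, including some with support exactly $\{1,2\}$. The proofs above apply unchanged to a single component, and show that \textsc{Head-DHT} recovers every signal in this model from $\cO(\log p)$ samples.

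\end{document}
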